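# Uniformly most accurate confidence bounds for bounded means, up to an optimal remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

For Bernoulli data, one randomized confidence bound is at least as accurate as every other bound at every value of the mean. We ask how much of this property survives when the distribution is only known to be supported on $[0,1]$. Existing optimality results for this model either lose constant factors and logarithms, or describe only the leading term for a fixed distribution. We prove three nonasymptotic results. **(i)** For every sample size $n$, error level $\alpha$ and distribution, Gaffke's confidence bound is as accurate as any valid bound, even one designed for that distribution, up to an additive remainder of order $(1+\log\log(1/\alpha))/n$. **(ii)** Up to the same remainder, the best achievable median endpoint is the inverse information projection studied by Shekhar and Ramdas (2023), evaluated at $z^2/(2n)$, where $z$ is the Gaussian $(1-\alpha)$-quantile. **(iii)** The remainder has the optimal order. For small $\alpha$ and $n\ge100\log(1/\alpha)$, every valid method loses at least $\log\log(1/\alpha)/(6n)$ at some three-point distribution.

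## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $P$ on $[0,1]$ with mean $\mu_P$, and fix $\alpha\in(0,1/2)$. A possibly randomized statistic $V\in[0,1]$ is a *valid upper bound* if
$$
\mathbb P_Q(V<\mu_Q)\le\alpha\quad\text{for every distribution }Q\text{ on }[0,1].
$$
Lower bounds are obtained by the reflection $x\mapsto1-x$. One bound of each kind gives an equal-tailed confidence interval (CI) of level $1-2\alpha$.

A valid bound is useful when its excess $(V-\mu_P)_+$ is small. The strongest classical notion of optimality is to be *uniformly most accurate*: at every $P$, the excess is stochastically no larger than that of any other valid bound. Such bounds exist in one-parameter families with monotone likelihood ratio (Lehmann and Romano, 2005, Chapter 3). The class of all distributions on $[0,1]$ has no such ordering. A competitor can single out one $P$ and exploit its variance, its skewness or its atoms.

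Shekhar and Ramdas (2023) studied this competition in finite samples. They bounded the width of any CI from below by an inverse information projection. They also showed that the betting CI of Waudby-Smith and Ramdas (2024) obeys a similar upper bound, with an extra factor of two and an extra $O(\log n/n)$ in the argument. They asked whether the gap can be closed.

Subsequent work has concentrated on the leading term. Deep, Bassamboo and Juneja (2025) found the sharp limiting width as $\alpha\to0$ and $n\to\infty$. Ming et al. (2026a) removed the $\log n$ from the betting threshold for independent data. At a fixed level, the Gaussian limiting width is attained by the intervals of Romano and Wolf (2000), Austern and Mackey (2022), and Martinez-Taboada and Ramdas (2026).

The closest work to ours is Ming et al. (2026b). It studies the interval of Gaffke (2005) and Learned-Miller and Thomas (2019), whose validity was proved by Vlassis and Thomas (2026). It shows that this interval is first-order efficient in the Gaussian, moderate-deviation and large-deviation regimes. These efficiency theorems hold $P$ fixed as $n$ grows. They leave open how much a competitor can gain at a given $(n,\alpha,P)$, and how much of that gain every method must concede.

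**Overview of results.** Write
$$
z=\Phi^{-1}(1-\alpha),\qquad \rho=\log(e+z^2)=\log\log(1/\alpha)+O(1).
$$
We compare a valid bound with an oracle that chooses the best valid bound separately for each $P$:
$$
\operatorname{Reg}(V)=\sup_P\Big\{\mathbb E_P(V-\mu_P)_+-\inf_{V'\text{ valid}}\mathbb E_P(V'-\mu_P)_+\Big\}.
$$
Let $G_n$ be Gaffke's upper bound. We prove that, for an absolute constant $C$,
$$
\frac{\log\log(1/\alpha)}{6n}\ \le\ \inf_{V\text{ valid}}\operatorname{Reg}(V)\ \le\ \operatorname{Reg}(G_n)\ \le\ \frac{C\rho}{n}. \tag{1}
$$
The last inequality holds for all $n$ and $\alpha$. It follows from Theorem 3.1, which compares every quantile of $G_n$ with the same quantile of any competitor. The first inequality is Theorem 5.1, and it holds for small $\alpha$ and $n\ge100\log(1/\alpha)$.

Theorem 4.1 identifies the optimal endpoint itself. Up to $C\rho/n$, the smallest achievable median of a valid bound is
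$$
\mathrm{KL}^+_{\inf}(P,\cdot)^{-1}\big(z^2/(2n)\big).
$$
Thus the upper and lower bounds can be made to agree in both their leading constant and their argument. An additive term of order $\log\log(1/\alpha)/n$ remains, and no method removes it.

**Outline of the paper.** Section 2 introduces the objects we compare. Sections 3, 4 and 5 state the three theorems and outline their proofs. Section 6 discusses extensions and open questions, and Section 7 concludes. The appendices contain the complete proofs.

## 2 Preliminaries

Throughout, $\bar\Phi=1-\Phi$, and $\widehat P_n$ is the empirical distribution. We write $q_\beta(V)=\inf\{v:\mathbb P_P(V\le v)\ge\beta\}$.

### 2.1 Information projections and betting

Let $\mathrm{KL}^+_{\inf}(P,m)=\inf\{d_{\rm KL}(P,Q):\mu_Q\ge m\}$, where $Q$ ranges over distributions on $[0,1]$. A bet of size $\lambda$ against the candidate mean $m$ has payoff
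$$
Y_\lambda(x)=1+\lambda(m-x),\qquad 0\le\lambda\le\lambda_*:=1/(1-m).
$$

**Fact 2.1** (Honda and Takemura, 2010). *For $m\in(0,1)$,*
$$
\mathrm{KL}^+_{\inf}(P,m)=\max_{0\le\lambda\le\lambda_*}\mathbb E_P\log Y_\lambda,
$$
*and this quantity is continuous in $m$. If $m>\mu_P$, the maximizer $\lambda$ is positive and satisfies $\mathbb E_P[1/Y_\lambda]\le1$, with equality if $\lambda<\lambda_*$.*

Define the inverse information projection and its empirical version by
$$
u(P)=\sup\{m\in[0,1]:n\,\mathrm{KL}^+_{\inf}(P,m)\le z^2/2\},\qquad U_n=u(\widehat P_n).
$$
The statistic $U_n$ is the empirical likelihood bound of Owen (1988), with mass allowed at the endpoint $1$. It need not be valid, and we use it only as a benchmark.

Substitute $\zeta=m+1/\lambda$ in Fact 2.1 and solve the inequality $n\,\mathbb E_P\log Y_\lambda>z^2/2$ for $m$. This gives
$$
u(P)=\inf_{\zeta\ge1}\Big\{\zeta-\exp\Big(\mathbb E_P\log(\zeta-X)-\frac{z^2}{2n}\Big)\Big\}\in(0,1]. \tag{2}
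$$
Since $1-e^{-y}\le y$, every $m\in(0,1)$ and $\lambda\in(0,\lambda_*]$ satisfy
$$
u(P)\le m+\frac{z^2/2-n\,\mathbb E_P\log Y_\lambda}{n\lambda}. \tag{3}
$$
A shortfall of $r\lambda$ in log-wealth therefore costs at most $r/n$ in the endpoint. To obtain a remainder that is uniform in $P$, we need errors in log-wealth that are proportional to the bet.

### 2.2 Gaffke's bound

Let $E_0,\dots,E_n$ be independent standard exponential variables. Given the sample, $G_n$ is the $(1-\alpha)$-quantile of
$$
\frac{E_0+\sum_{i=1}^nE_iX_i}{\sum_{i=0}^nE_i}.
$$

**Fact 2.2** (Vlassis and Thomas, 2026; see Ming et al., 2026b, Corollary 4.2). *For every $n$ and $\alpha$, the statistic $G_n$ is a valid upper bound.*

We use this fact only to place $G_n$ among the valid bounds. The proofs of the three theorems do not depend on it.

## 3 Comparison with every valid bound

Our first result compares $G_n$ with an arbitrary competitor, which may be randomized and designed with full knowledge of $P$.

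**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every $n\ge1$, $\alpha\in(0,1/2)$, distribution $P$ on $[0,1]$ and valid upper bound $V$,*
$$
q_\beta(G_n)\le\max\{q_\beta(V),\mu_P\}+\frac{C\rho+\log(1/\beta)}{n}\qquad\text{for all }\beta\in(0,1), \tag{4}
$$
*and*
$$
\mathbb E_P(G_n-\mu_P)_+\le\mathbb E_P(V-\mu_P)_++\frac{C\rho}{n}. \tag{5}
$$

**Remark 3.2.** For $\beta>\alpha$, validity forces $q_\beta(V)\ge\mu_P$, so the maximum in (4) can be dropped. The remainder stays bounded as $\beta\to1$. The comparison therefore covers exponentially small type-II errors as well as typical samples.

**Remark 3.3.** For an interval $[V^-,V^+]$, consider the loss $(V^+-\mu_P)_++(\mu_P-V^-)_+$. It equals the width whenever the interval covers the mean. Applying (5) to both endpoints shows that Gaffke's CI has expected loss within $2C\rho/n$ of that of every equal-tailed CI of the same level.

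**Remark 3.4.** The term $\log(1/\beta)$ is needed. Let $\xi$ be uniform on $(0,1)$. Set $V=(1-(\alpha/\xi)^{1/n})_+$ on the all-zero sample and $V=1$ otherwise. This bound is valid, because a law with mean $m$ gives the all-zero sample probability at most $(1-m)^n$. At $P=\delta_0$ we have $G_n=1-\alpha^{1/n}$, so $n\{q_\beta(G_n)-q_\beta(V)\}\to\log(1/\beta)$ for $\beta>\alpha$.

*Proof outline of Theorem 3.1.* Fix $m>\mu_P$.

- For each bet $\lambda$ we construct a null $Q_\lambda$ with mean $m$ such that $dP/dQ_\lambda$ is proportional to a positive power of $Y_\lambda$. The most powerful test of $Q_\lambda$ against $P$ then thresholds the wealth of the constant bet $\lambda$.
- We choose $\lambda$ by continuity, so that the critical log-wealth is at least $z^2/2-O(\rho\lambda)$. By (3), the optimal test rejects only on samples with $U_n\le m+O(\rho/n)$. If no such $\lambda$ exists, every valid test has small power.
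- A deterministic inequality gives $G_n\le U_n+(2+\rho)/n$.

The exponential path between null and alternative is familiar from the optimality theory for error exponents (Hoeffding, 1965; see Kitamura, 2001, for empirical likelihood). Here we need it at finite $n$, with an error proportional to $\lambda$. The details are in Appendices B, C and D. ∎

## 4 The optimal width

We next express the best possible endpoint as a function of the distribution.

**Theorem 4.1.** *With $C$ as in Theorem 3.1, the following hold for all $n\ge1$, $\alpha\in(0,1/2)$ and $P$.*

*(a) Every valid upper bound satisfies $\mathbb P_P\big(V\ge u(P)-C\rho/n\big)>1/2$.*

*(b) Gaffke's bound satisfies $\mathbb P_P\big(G_n\le u(P)+C\rho/n\big)\ge1/2$ and $\mathbb E_PG_n\le u(P)+(2+\rho)/n$.*

**Remark 4.2.** Let $l(P)$ be the reflected version of $u(P)$, and put $w^*(P)=u(P)-l(P)$. Two events of probability greater than $1/2$ intersect with positive probability. By (a), any almost-sure bound $w(n,P,\alpha)$ on the width of a CI with valid endpoints must therefore satisfy
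$$
w(n,P,\alpha)\ge w^*(P)-2C\rho/n.
$$
This is the type of quantity bounded by Shekhar and Ramdas (2023, Proposition 4.3). By (b), Gaffke's CI has expected width at most $w^*(P)+2(2+\rho)/n$.

**Remark 4.3.** For fixed $P$ with variance $\sigma^2>0$, we have $u(P)-\mu_P\sim z\sigma/\sqrt n$ as $z^2/n\to0$. Also, $z^2/2\sim\log(1/\alpha)$ as $\alpha\to0$. The Gaussian, moderate-deviation and large-deviation benchmarks are thus three limits of $u(P)$. Theorem 4.1 also covers the cases between and outside these regimes, such as rare events with $n\sigma^2=O(1)$.

*Proof outline of Theorem 4.1.* We test $P$ against its information projection and apply the two-point estimate used for Theorem 3.1. The details are in Appendix E. ∎

## 5 The remainder is unavoidable

One might expect a better method to have regret $O(1/n)$ uniformly in $\alpha$. Our last result rules this out.

**Theorem 5.1.** *There is an absolute constant $\alpha_0>0$ with the following property. Let $\alpha\le\alpha_0$ and $n\ge100\log(1/\alpha)$. For every valid upper bound $V$, there are a distribution $P$ on $\{0,\frac12,1\}$ and a nonrandomized valid upper bound $V'$ such that*
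$$
\mathbb E_P(V-\mu_P)_+\ge\mathbb E_P(V'-\mu_P)_++\frac{\log\log(1/\alpha)}{6n}.
$$

**Remark 5.2.** The competitor $V'$ is explicit, and it is valid for all distributions on $[0,1]$. At $\alpha=e^{-n/100}$, display (1) shows that the optimal regret has order $\log(n)/n$. At a fixed $\alpha\le\alpha_0$, it has order $1/n$. A logarithmic gap to the oracle can therefore occur, but it is governed by the confidence level.

*Proof outline of Theorem 5.1.* Put $t=\log(1/\alpha)$. We use about $t^{1/5}$ distributions. Each produces about $t$ observations equal to $\frac12$, and they differ in the expected number of ones.

An oracle can place a constant bet tuned to one of these distributions. The randomness in the number of halves lets it lower its wealth threshold by a factor of order $\sqrt t$.

One family of nulls is nearly least favorable for all the distributions. Yet the oracles spend their error probability on nearly disjoint sets of samples, distinguished by the number of ones. A single method must divide $\alpha$ among these sets, which costs a multiple of $\log t$ in log-wealth.

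Dividing an error budget among alternatives is a standard idea in adaptation theory (Lepski, 1990). Integrating over candidate means goes back to Pratt (1961). The details are in Appendix F. ∎

## 6 Discussion, extensions, and open questions

### 6.1 Competitors that know the support

The proofs of Theorems 3.1 and 4.1 use the validity of $V$ only at laws that are absolutely continuous with respect to $P+\delta_1$. Suppose the data are known to lie in a given finite set containing $0$ and $1$. Then no exact method for that multinomial model improves the expected excess of either Gaffke endpoint by more than $C\rho/n$, whatever the size of the set.

### 6.2 Hypothesis testing

Lemma B.2 and Proposition D.1 give a testing form of Theorem 3.1. Suppose some level-$\alpha$ test of $\mu=m$ has power $\beta$ at a distribution $P$ with $\mu_P<m$. Put $m'=m+(C\rho+\log(1/\beta))/n$. Then the test that rejects $\mu\ge m'$ when $G_n<m'$ has power at least $\beta$ at $P$.

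### 6.3 Open questions

The proofs give $C=704$, and we have not computed $\alpha_0$. The theorems thus determine the order of the regret, but are not useful numerical guarantees at small $n$. The sharp constant in (1) remains open.

The oracle in Theorem 5.1 relies on the observations being identically distributed. The optimal regret could be smaller if all methods had to be valid for independent observations with a common mean. We also do not know the analog of (1) for confidence sequences.

## 7 Conclusion

For the mean of a bounded distribution, one confidence bound is uniformly most accurate up to a small additive remainder. Its median is the inverse information projection at $z^2/(2n)$, to the same precision. For small $\alpha$ and $n\ge100\log(1/\alpha)$, the worst-case value of knowing the distribution when designing a valid bound is exactly of order $\log\log(1/\alpha)/n$.

## A Additional background

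**Fact A.1** (van Beek, 1972; Goldstein, 2010). *Let $T$ be a sum of i.i.d. centered variables bounded by $b$ in absolute value, with $\sigma^2=\operatorname{Var}T>0$. The Kolmogorov distance between $T$ and $N(0,\sigma^2)$ is at most $0.8\,b/\sigma$. Their Wasserstein-1 distance is at most $b$.*

For such a sum, including the case $\sigma=0$,
$$
\min\{\mathbb P(T\le8b),\ \mathbb P(T\ge-8b)\}\ge\tfrac12+\min\{\tfrac14,\ b/\sigma\}. \tag{6}
$$
If $\sigma\le4b$, this is Chebyshev's inequality. Otherwise $x=8b/\sigma<2$, and concavity gives $\Phi(x)-\frac12\ge0.23x\ge1.8\,b/\sigma$. Fact A.1 then gives (6).

We also use the function
$$
M(x)=e^{x^2/2}\bar\Phi(x)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-xy-y^2/2}\,dy,\qquad x\ge0.
$$
It is decreasing, so $\bar\Phi(x)\le\frac12e^{-x^2/2}$. A change of variable shows that $xM(x)$ is increasing. Since $M(1)>1/4$,
$$
M(x)\ge\frac{1}{4\max\{1,x\}}. \tag{7}
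$$

## B Gaffke's bound and the empirical information projection

We need a tail bound for Dirichlet averages. For the beta distribution, bounds of this form are due to Alfers and Dinges (1984). Belomestny et al. (2023) extend them with a factor $1+\varepsilon$, under a condition on the Dirichlet parameters that fails in our setting. We therefore prove the required version directly, by the method of steepest descent.

**Lemma B.1.** *Let $\sum_{i=1}^na_i<0<\max_{i\ge1}a_i$ and $a_0\le\min_{i\ge1}a_i$. Let $\ell$ be the maximum of $\sum_{i=1}^n\log(1-\lambda a_i)$ over $0\le\lambda<1/\max_ia_i$. Then*
$$
\mathbb P\Big(\sum_{i=0}^na_iE_i>0\Big)\le\bar\Phi(\sqrt{2\ell}).
$$

*Proof.* **Step 1: The contour.** Put $\Psi(\lambda)=-\sum_{i=1}^n\log(1-\lambda a_i)$, using principal logarithms. On its real domain, $\Psi$ is strictly convex and has minimum $-\ell$ at a point $\hat\lambda>0$. In the upper half-plane,
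$$
\operatorname{Im}\Psi'(\lambda)=\operatorname{Im}\lambda\,\sum_{i=1}^n\frac{a_i^2}{|1-\lambda a_i|^2}>0.
$$
Hence, for $\eta>0$, the map $\xi\mapsto\operatorname{Im}\Psi(\xi+i\eta)$ is strictly increasing. Its limits at $-\infty$ and $+\infty$ are negative and positive, because $a_1,\dots,a_n$ take both signs. It has a unique zero $\xi(\eta)$, which depends smoothly on $\eta$.

For real $\xi$ near $\hat\lambda$, we have $\operatorname{Im}\Psi(\xi+i\eta)/\eta\to\Psi'(\xi)$ as $\eta\downarrow0$. Thus $\xi(\eta)\to\hat\lambda$. Along the curve $\Gamma=\{\xi(\eta)+i\eta:\eta>0\}$, the function $\Psi$ is real, has nonzero derivative, and tends to $-\infty$. We may therefore parametrize $\Gamma$ by $y=-\Psi\in(\ell,\infty)$.

**Step 2: Two integral formulas.** Laplace inversion gives
$$
\mathbb P\Big(\sum_{i=0}^na_iE_i>0\Big)=\frac1\pi\operatorname{Im}\int_{\hat\lambda}^{\hat\lambda+i\infty}\frac{e^{\Psi(\lambda)}}{\lambda(1-\lambda a_0)}\,d\lambda.
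$$
The integrand is rational, has only real poles, is regular at $\hat\lambda$, and is $O(|\lambda|^{-2})$. So we can move the path to $\Gamma$.

Let $\vartheta(y)\in(0,\pi)$ be the argument of $\lambda/(1-\lambda a_0)$ on $\Gamma$. It tends to $0$ as $y\downarrow\ell$, and $d\vartheta=\operatorname{Im}\{d\lambda/(\lambda(1-\lambda a_0))\}$. Integration by parts yields
$$
\mathbb P\Big(\sum_{i=0}^na_iE_i>0\Big)=\frac1\pi\int_\ell^\infty\vartheta(y)e^{-y}\,dy.
$$
Writing a standard planar Gaussian in polar coordinates gives
$$
\bar\Phi(\sqrt{2\ell})=\frac1\pi\int_\ell^\infty\arccos\big(\sqrt{\ell/y}\big)\,e^{-y}\,dy.
$$
It remains to show that $\cos\vartheta(y)\ge\sqrt{\ell/y}$.

**Step 3: Comparing the angles.** Fix $\lambda\in\Gamma$ and write $1/\bar\lambda=w_1+iw_2$, where $w_2>0$. Parametrize the real line by $a(\phi)=w_1+w_2\tan\phi$ for $|\phi|<\pi/2$. Let $\phi_i$ correspond to $a_i$, and let $\phi_*$ correspond to $0$. Then
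$$
1-\bar\lambda a(\phi)=e^{i(\phi-\phi_*)}\frac{\cos\phi_*}{\cos\phi}.
$$
Consequently,
$$
\frac1n\sum_{i=1}^n\phi_i=\phi_*,\qquad y=\sum_{i=1}^n\log\frac{\cos\phi_*}{\cos\phi_i},\qquad \vartheta=\arg(1/\bar\lambda-a_0)=\phi_0+\frac\pi2.
$$
We must have $\phi_0<0$. Otherwise, convexity of the tangent on $[0,\pi/2)$ would give $n^{-1}\sum_{i\ge1}a_i\ge a(\phi_*)=0$.

Since $\hat\lambda w_2>0$, we can write $1-\hat\lambda a(\phi)=A\cos(\phi+\gamma)/\cos\phi$ with $A>0$ and $\gamma\in(0,\pi)$. All the $\phi_i$ lie in $[\phi_0,\pi/2-\gamma)$. On this interval, define
$$
f(\phi)=\log(1-\hat\lambda a(\phi))-\sin^2\phi_0\,\log\frac{\cos\phi_*}{\cos\phi}.
$$
Then $f''(\phi)=\cos^2\phi_0\sec^2\phi-\sec^2(\phi+\gamma)$. For $\phi\le0$, the first term is at most $1$. For $\phi\ge0$, we have $\sec^2\phi\le\sec^2(\phi+\gamma)$. So $f$ is concave, and Jensen's inequality gives
$$
\ell-y\sin^2\phi_0=\sum_{i=1}^nf(\phi_i)\le nf(\phi_*)=0.
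$$
Since $\cos\vartheta=|\sin\phi_0|$, this completes the proof. ∎

**Lemma B.2.** *On every sample, $G_n\le U_n+(2+\rho)/n$.*

*Proof.* Replace a smallest observation by $1$. Call the new sample $X'$ and its empirical distribution $\widehat P'_n$. For $m\in(u(\widehat P'_n),1)$, apply Lemma B.1 with $a_i=X_i'-m$ and $a_0=\min_iX_i-m$. Here $\ell=n\,\mathrm{KL}^+_{\inf}(\widehat P_n',m)>z^2/2$, so $G_n\le m$. As $G_n\le1$ always holds, we obtain $G_n\le u(\widehat P'_n)$.

Let $g(\zeta)$ and $\tilde g(\zeta)$ be the geometric means of the numbers $\zeta-X_i$ and $\zeta-X_i'$. Fix $\zeta\ge1$, and put $\delta=2/z^2$ and $\zeta'=\zeta+\delta$. Superadditivity of the geometric mean gives $g(\zeta)+\delta\le g(\zeta')$, and clearly $g(\zeta')\le\zeta'$. Therefore
$$
\tilde g(\zeta')\ge g(\zeta')\Big(\frac{\zeta'-1}{\zeta'}\Big)^{1/n}\ge g(\zeta)+\delta-\frac{\zeta'}n\log\frac{\zeta'}{\zeta'-1}\ge g(\zeta)+\delta-\frac{1+\log(1+1/\delta)}n.
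$$
Insert this into (2), and use $\delta(1-e^{-z^2/(2n)})\le1/n$. Taking the infimum over $\zeta$ gives
$$
u(\widehat P_n')\le U_n+\frac{2+\log(1+z^2/2)}{n}.\qquad\blacksquare
$$

## C A two-point estimate with error proportional to the bet

The next lemma combines a change of measure with normal approximation, as in Bahadur and Ranga Rao (1960) and Strassen (1962). The feature we need is that its error is proportional to $\lambda$, uniformly in the distribution.

**Lemma C.1.** *Let $Q$ have mean $m\in(0,1)$, and let $\lambda\in(0,\lambda_*]$. Define a probability law $R$ by $dR=Y_\lambda\,dQ$, and put*
$$
S=\sum_{i=1}^n\log Y_\lambda(X_i),\qquad D=\mathbb E_RS\ge0,\qquad g=350\,\lambda\log(e+D).
$$

*(a) We have $\mathbb P_R(S\ge D-g)\ge1/2$.*

*(b) Every test $\psi:[0,1]^n\to[0,1]$ with $\mathbb E_R\psi\ge1/2$ satisfies $\mathbb E_Q\psi\ge\bar\Phi\big(\sqrt{2(D+g)}\big)$.*

*Proof.* Put $L=\log Y_\lambda(X)$ and $\varphi(x)=e^{-x}-1+x\ge0$. We have $\mathbb E_Re^{-L}\le1$ and $L\le\log(1+\lambda)$. Taylor's theorem gives $\varphi(L)\ge L^2/(2(1+\lambda))$. Hence
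$$
n\,\mathbb E_R\varphi(L)\le D,\qquad n\,\mathbb E_RL^2\le2(1+\lambda)D. \tag{8}
$$
We will also use $\mathbb E_Q\psi\ge\mathbb E_R[\psi e^{-S}]$.

**Case 1: $\lambda\le1/9$.** The range of $L$ has length at most $b=9\lambda/8\le1/8$. Part (a) follows by applying (6) to $T=S-D$.

For (b), let $f(x)=\min\{1,e^{-x}\}$ and $\sigma^2=\operatorname{Var}_RT$. Then $\psi e^{-T}\ge f(T)-(1-\psi)$. The function $f$ is monotone, $1$-Lipschitz and $[0,1]$-valued. Its mean under $N(0,\sigma^2)$ is $\frac12+M(\sigma)$. Fact A.1 and (7) give
$$
\mathbb E_R[\psi e^{-T}]\ge M(\sigma)-\frac b{\max\{1,\sigma\}}\ge(1-4b)M(\sigma)\ge e^{-9\lambda}M(\sigma).
$$
By (8) and the monotonicity of $M(x)$ and $xM(x)$, we have $M(\sigma)\ge M(\sqrt{2D})/\sqrt{1+\lambda}$. Thus
$$
\mathbb E_Q\psi\ge e^{-D-10\lambda}M(\sqrt{2D})\ge e^{-D-g}M\big(\sqrt{2(D+g)}\big)=\bar\Phi\big(\sqrt{2(D+g)}\big).
$$

**Case 2: $\lambda>1/9$.** Put
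$$
a=\log16+\tfrac32\log(1+D),\qquad b=a+\lambda,\qquad \eta=\frac1{8\sqrt{1+D}}.
$$
Let $S'=\sum_i\max\{\log Y_\lambda(X_i),-a\}$. Since $\varphi(x)\ge e^{-x}/2$ for $x\le-2$, display (8) implies
$$
n\,\mathbb E_R[e^{-a-L};\,L<-a]\le2De^{-a}\le\eta.
$$
It follows that $\mathbb P_R(S\ne S')\le\eta$ and $D\le\mathbb E_RS'\le D+1$.

Each summand of $S'$ has range at most $b$, and $\operatorname{Var}_RS'\le2(1+\lambda)D\le b^2D$. For the centered version of $S'$, the right side of (6) is therefore at least $\frac12+2\eta$. Returning to $S$, we get
$$
\mathbb P_R(S\ge D-8b)\ge\tfrac12+\eta,\qquad \mathbb P_R(S\le D+1+8b)\ge\tfrac12+\eta.
$$
The second inequality and $\mathbb E_R\psi\ge1/2$ give $\mathbb E_Q\psi\ge\eta\,e^{-D-1-8b}$. Finally, because $\lambda>1/9$,
$$
1+8b+\log(1/\eta)\le38\log(e+D)+8\lambda\le g.
$$
Both claims follow, since $e^{-(D+g)}\ge\bar\Phi(\sqrt{2(D+g)})$. ∎

## D Proof of the comparison with every valid bound (Theorem 3.1)

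Put $\kappa=350\rho$. In Lemma C.1 we then have $g\le\kappa\lambda$ whenever $D\le z^2$.

**Proposition D.1.** *Let $m\in(0,1)$, and let $\psi$ be a test with $\mathbb E_Q\psi\le\alpha$ for all $Q$ with mean $m$. For every $P$ with $\mu_P<m$ and every $s\ge0$,*
$$
\mathbb E_P\psi\le\max\Big\{\mathbb P_P\Big(U_n\le m+\frac{2\kappa+s}n\Big),\ \frac{e^{-s}}2\Big\}.
$$

*Proof.* Both sides are continuous in $P$ in total variation. By considering $(1-\varepsilon)P+\varepsilon\delta_1$ and letting $\varepsilon\downarrow0$, we may assume that $P(\{1\})>0$. Put $r=\kappa+s$.

**Step 1: A null for each bet.** For $\lambda\in(0,\lambda_*)$ and $\theta\ge0$, let $Q_{\lambda,\theta}$ have $P$-density proportional to $Y_\lambda^{-\theta}$. Its mean equals $\mu_P$ at $\theta=0$ and tends to $1$ as $\theta\to\infty$. The derivative of the mean in $\theta$ is $\operatorname{Cov}(X,-\log Y_\lambda)$. This is positive, because $P$ is not a point mass and $Y_\lambda$ is strictly decreasing.

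Hence there is a unique $\theta(\lambda)>0$ for which $Q_\lambda:=Q_{\lambda,\theta(\lambda)}$ has mean $m$. It is continuous in $\lambda$ by the implicit function theorem.

Let $D(\lambda)$ be the quantity $D$ of Lemma C.1 for the pair $(Q_\lambda,\lambda)$. It is continuous and satisfies $0\le D(\lambda)\le n\log(1+\lambda)$. So $D(\lambda)+r\lambda\to0$ as $\lambda\downarrow0$. This function therefore either equals $z^2/2$ somewhere in $(0,\lambda_*)$, or stays below $z^2/2$ throughout.

**Step 2: The equation has a solution.** Suppose $D(\lambda)+r\lambda=z^2/2$, and let $A=\{S\ge D(\lambda)-\kappa\lambda\}$. Part (a) of Lemma C.1 lets us apply part (b) to $\mathbf 1_A$, which gives
$$
\mathbb P_{Q_\lambda}(A)\ge\bar\Phi\big(\sqrt{2(D(\lambda)+\kappa\lambda)}\big)\ge\alpha\ge\mathbb E_{Q_\lambda}\psi.
$$
The likelihood ratio $dP^n/dQ_\lambda^n$ is a constant multiple of $e^{\theta(\lambda)S}$, with $\theta(\lambda)>0$. The Neyman–Pearson lemma gives $\mathbb E_P\psi\le\mathbb P_P(A)$.

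On $A$ we have $S\ge z^2/2-(r+\kappa)\lambda$. Applying (3) to $\widehat P_n$ gives $U_n\le m+(2\kappa+s)/n$ on this event.

**Step 3: The equation has no solution.** Let $\lambda\uparrow\lambda_*$. For fixed $\theta>0$, the weight $Y_\lambda(1)^{-\theta}P(\{1\})$ diverges, while $Y_\lambda^{-\theta}$ stays bounded on each interval $[0,1-\varepsilon]$. So the mean of $Q_{\lambda,\theta}$ tends to $1$. It follows that $\theta(\lambda)\to0$.

Put $Y_*=(1-X)/(1-m)$ and $c=(1-m)/(1-\mu_P)\in(0,1)$. Bounded convergence and Jensen's inequality give
$$
\frac{D(\lambda)}n=\frac{\mathbb E_P[Y_\lambda^{1-\theta(\lambda)}\log Y_\lambda]}{\mathbb E_P[Y_\lambda^{1-\theta(\lambda)}]}\ \longrightarrow\ \frac{\mathbb E_P[Y_*\log Y_*]}{\mathbb E_PY_*}\ \ge\ \log\mathbb E_PY_*=\log\frac1c.
$$
Since $\lambda_*\ge1$, we conclude that $n\log(1/c)\le z^2/2-r$.

The law $Q=cP+(1-c)\delta_1$ has mean $m$ and satisfies $P^n\le c^{-n}Q^n$. Therefore
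$$
\mathbb E_P\psi\le\alpha c^{-n}\le\alpha e^{z^2/2-r}\le e^{-s}/2.\qquad\blacksquare
$$

*Proof of Theorem 3.1.* Put $v_\beta=\max\{q_\beta(V),\mu_P\}$. For $m\in(v_\beta,1)$, let $\psi$ be the conditional probability of $\{V<m\}$ given the sample. Then $\mathbb E_P\psi\ge\beta$. Proposition D.1 with $s=\log(1/\beta)$ gives $q_\beta(U_n)\le m+(2\kappa+s)/n$. Let $m\downarrow v_\beta$ and apply Lemma B.2 to obtain
$$
q_\beta(G_n)\le v_\beta+\frac{703\rho+\log(1/\beta)}n.
$$
This is trivial when $v_\beta=1$, so (4) holds.

The inequality remains true with $\max\{q_\beta(G_n),\mu_P\}$ on the left. Integrating over $\beta\in(0,1)$ proves (5) with $C=704$. ∎

## E Proof of the optimal width (Theorem 4.1)

For $m\in(\mu_P,1)$, let $\lambda$ be the maximizer in Fact 2.1, and define
$$
Q=Y_\lambda^{-1}P+\big(1-\mathbb E_P[1/Y_\lambda]\big)\delta_1.
$$
The second term is nonzero only if $Y_\lambda(1)=0$. Hence $Y_\lambda\,dQ=dP$, and integrating this identity shows that $\mu_Q=m$. Lemma C.1 thus applies with $R=P$ and $D=n\,\mathrm{KL}^+_{\inf}(P,m)$.

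**Part (a).** Take $m=u(P)-(\kappa+1)/n$. If $m\le\mu_P$, validity gives $\mathbb P_P(V<m)\le\alpha<1/2$. Otherwise, (3) gives $D+(\kappa+1)\lambda\le z^2/2$. If $\mathbb P_P(V<m)\ge1/2$, then Lemma C.1(b) implies
$$
\mathbb P_Q(V<m)\ge\bar\Phi\big(\sqrt{2(D+\kappa\lambda)}\big)>\alpha.
$$
This contradicts validity.

**Part (b).** We may assume $u(P)<1$. By continuity, there is an $m\in(u(P),1)$ with $m\le u(P)+1/n$ and $z^2/2<D\le z^2$. By Lemma C.1(a), $S\ge z^2/2-\kappa\lambda$ with $P$-probability at least $1/2$. On this event, (3) gives $U_n\le m+\kappa/n$. Lemma B.2 then gives the first claim.

For the second claim, apply Jensen's inequality to the exponential in (2) for each fixed $\zeta$. This gives $\mathbb E_PU_n\le u(P)$, and Lemma B.2 completes the proof. ∎

## F Proof of the lower bound on the regret (Theorem 5.1)

Put $t=\log(1/\alpha)$ and $p=t/n\le1/100$. Throughout, $t$ exceeds a sufficiently large absolute constant, and all constants in $O(\cdot)$ are absolute. Let $N_0$, $J$ and $N$ count the observations equal to $0$, $\frac12$ and $1$, respectively.

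**Step 1: Alternatives and nulls.** Let $K=\lfloor t^{1/5}\rfloor$. For $k\in\{1^2,2^2,\dots,K^2\}$, let $P_k$ put mass $p$ at $\frac12$, mass $k/n$ at $1$, and the rest at $0$. For $m\in I:=[1.2p,3p]$, define
$$
Q_m=(1-p)(1-m)\,\delta_0+2p(1-m)\,\delta_{1/2}+\nu(m)\,\delta_1,\qquad \nu(m)=m-p+pm.
$$
The law $Q_m$ has mean $m$ and does not depend on $k$. Put
$$
\tau=t-\tfrac12\log t+\log6,\qquad m_0=1-e^{-(\tau+t\log2)/n},\qquad \epsilon=\frac{k(1-m_0)}{n\,\nu(m_0)},\qquad \zeta=1+\epsilon.
$$
Then $m_0\in[1.66p,1.7p]$ and $\epsilon\in[k/t,2k/t]$.

**Step 2: A valid competitor for each $k$.** For $y\ge0$, define
$$
B_k(y)=\zeta-\exp\Big(\frac1n\sum_{i=1}^n\log(\zeta-X_i)-\frac yn\Big)\ge0.
$$
Let $V_k=\min\{1,B_k(\tau)\}$ if $\min\{N_0,J\}\ge t/2$, and let $V_k=\min\{1,B_k(t+\log2)\}$ otherwise.

To check validity, let $Q$ be any law on $[0,1]$, with mean $m$. Put $Y(x)=(\zeta-x)/(\zeta-m)$, $S=\sum_i\log Y(X_i)$ and $dR=Y\,dQ$. Then $B_k(y)<m$ if and only if $S>y$. Markov's inequality gives $\mathbb P_Q(S>t+\log2)\le\alpha/2$.

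Under $R$, condition on the positions and values of the observations outside $\{0,\frac12\}$. Then $J$ is binomial with $n'=N_0+J$ trials. Also, $S$ is an affine function of $J$, whose slope has absolute value $\log(\zeta/(\zeta-\frac12))\ge\frac12$. By Stirling's formula, any binomial probability at $j$ is at most $\sqrt{n'/(2\pi j(n'-j))}$. This is at most $t^{-1/2}$ when $\min\{j,n'-j\}\ge t/2$. Summing a geometric series gives
$$
\begin{aligned}
\mathbb P_Q\big(S>\tau,\ \min\{N_0,J\}\ge t/2\big)&=\mathbb E_R\big[e^{-S};\ S>\tau,\ \min\{N_0,J\}\ge t/2\big]\\
&\le\frac{e^{-\tau}}{\sqrt t\,(1-e^{-1/2})}\le\frac\alpha2.
\end{aligned}
$$
Hence $V_k$ is valid.

**Step 3: Dividing the error probability.** Let $V$ be any valid bound. Define the weights
$$
w(m)=e^{-n|m-m_0|/\sqrt t},\qquad h_k=e^{-|\sqrt N-\sqrt k|}.
$$
The numbers $\sqrt k$ are distinct integers, so $\sum_kh_k\le4$. Validity of $V$ implies
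$$
\sum_k n\int_Iw(m)\,\mathbb E_{Q_m}[h_k;\,V<m]\,dm\le8\alpha\sqrt t=48e^{-\tau}.
$$
Choose a $k$ whose term is at most the average. From now on, $\mathbb P$ and $\mathbb E$ refer to $P_k$. With $\Lambda_m=dQ_m^n/dP_k^n$ and $F(m)=\log(w(m)\Lambda_m)$, we have
$$
\mathbb E\Big[h_k\,n\int_I\mathbf 1\{m>V\}\,e^{F(m)}\,dm\Big]\le\frac{48e^{-\tau}}K. \tag{9}
$$

**Step 4: A typical event.** Write $B=B_k(\tau)$. Under $P_k$,
$$
B=\zeta(1-e^{-H/n}),\qquad H=\tau+J\log\frac\zeta{\zeta-1/2}+N\log\frac\zeta\epsilon.
$$
The coefficient of $J$ is $\log2+O(k/t)$, and the coefficient of $N$ is $O(\log t)$. Therefore $n|B-m_0|=O(|J-t|+k+N\log t)$. Since $k\le t^{2/5}$,
$$
\mathbb E[n^2(B-m_0)^2]=O(t). \tag{10}
$$
By Chebyshev's inequality, the event
$$
\mathcal A=\{|J-t|\le t/2,\ \ N\le t/100,\ \ |B-m_0|\le p/10\}
$$
has probability $1-O(1/t)$. On $\mathcal A$ we have $V_k=B\in[1.5p,1.8p]$.

**Step 5: The likelihood ratio on $\mathcal A$.** As a function of $m$, the ratio $\Lambda_m$ is proportional to $(1-m)^{n-N}\nu(m)^N$. Also, $\nu(m)\ge0.2p$ on $I$. Thus, on $\mathcal A$ and for $m\in I\setminus\{m_0\}$,
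$$
-\frac{F'(m)}n=\frac{1-N/n}{1-m}-\frac{N(1+p)}{n\,\nu(m)}\pm\frac1{\sqrt t}\ \in\ [0.9,\,1.1]. \tag{11}
$$

Next we bound $F(B)$. For the observed value of $B$, let $R_B$ be the probability law on $\{0,\frac12,1\}$ with masses $R_B(x)=Q_B(x)(\zeta-x)/(\zeta-B)$. The definition of $B$ gives $\prod_iR_B(X_i)=e^\tau\prod_iQ_B(X_i)$. Hence
$$
\log\Lambda_B=-\tau+n\,d_{\rm KL}(\widehat P_n,P_k)-n\,d_{\rm KL}(\widehat P_n,R_B)\ge-\tau-n\,\chi^2(\widehat P_n,R_B).
$$
On $\mathcal A$, the choice of $\epsilon$ gives
$$
nR_B(\tfrac12)=t+O(k),\qquad nR_B(1)=k\,\frac{\nu(B)}{\nu(m_0)}\,\frac{1-m_0}{1-B+\epsilon}=k\Big(1+O\Big(\frac{n|B-m_0|+k}t\Big)\Big).
$$
We also have $nR_B(1)\ge k/2$ and $R_B(0)\ge1/2$ on $\mathcal A$.

The discrepancy $\widehat P_n-R_B$ at $0$ is minus the sum of the other two discrepancies. Its contribution to $\chi^2$ is therefore at most a constant times theirs. So, on $\mathcal A$,
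$$
n\,\chi^2(\widehat P_n,R_B)=O\Big(\frac{(J-t)^2+k^2}t+\frac{(N-k)^2}k+\frac{k\,\{n^2(B-m_0)^2+k^2\}}{t^2}\Big).
$$
By (10), the right side has expectation $O(1)$. On $\mathcal A$, define
$$
Z=|\sqrt N-\sqrt k|+\frac{n|B-m_0|}{\sqrt t}+n\,\chi^2(\widehat P_n,R_B)\ge0.
$$
Using (10) and $\mathbb E|\sqrt N-\sqrt k|\le\mathbb E|N-k|/\sqrt k\le1$, we conclude that
$$
h_ke^{F(B)}\ge e^{-\tau-Z}\ \text{ on }\mathcal A,\qquad \mathbb E[Z\mid\mathcal A]=O(1). \tag{12}
$$

**Step 6: Comparing the endpoints.** Put $\Delta=n(V-B)$, and let $\Delta'$ be $\Delta$ clipped to $[-t/4,t/4]$. Write $\Delta'_+$ and $\Delta'_-$ for its positive and negative parts, and define
$$
W=-Z+0.9\,\Delta'_--1.1\,\Delta'_+.
$$
On $\mathcal A\cap\{\Delta\le t/4\}$, the interval $\big(B+\Delta'/n,\ B+(\Delta'+1)/n\big)$ lies inside $I$ and above $V$. By (11) and (12), the random variable in (9) is at least $e^{-\tau-1.1+W}$ on this event. On $\mathcal A\cap\{\Delta>t/4\}$, we have $e^W\le e^{-t/4}\le1/K$. Consequently,
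$$
\mathbb E[e^W\mid\mathcal A]=O(1/K).
$$

Jensen's inequality and (12) now give
$$
1.1\,\mathbb E[\Delta'_+\mid\mathcal A]\ge\log K-O(1).
$$
Since $e^{-Z+0.9\Delta'_-}\le1+e^W$, the same argument gives $\mathbb E[\Delta'_-\mid\mathcal A]=O(1)$.

On $\mathcal A$ we have $\Delta_-\le nB\le1.8t$, so $\Delta_-\le8\Delta'_-$. Also, $\Delta_+\ge\Delta'_+$. Because $\mathbb P(\mathcal A)=1-O(1/t)$, it follows that
$$
n\,\mathbb E[V-V_k;\,\mathcal A]\ge\frac{\log K}{1.1}-O(1).
$$

On every sample, $nV_k\le nm_0+n|B-m_0|+\log t$. By (10), the bound $\mathbb P(\mathcal A^c)=O(1/t)$ and the Cauchy–Schwarz inequality, we get $n\,\mathbb E[V_k;\mathcal A^c]=O(1)$. As $V\ge0$,
$$
n\,\mathbb E[V-V_k]\ge\frac{\log t}{5.5}-O(1).
$$

Finally, let $\mu=\mu_{P_k}\le t/n$. We have $\mathbb E(V-\mu)_+\ge\mathbb EV-\mu$. Validity of $V_k$ gives $\mathbb E(V_k-\mu)_+\le\mathbb EV_k-\mu+\alpha\mu$, and $n\alpha\mu\le te^{-t}\le1$. Therefore
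$$
n\big\{\mathbb E(V-\mu)_+-\mathbb E(V_k-\mu)_+\big\}\ge\frac{\log t}{5.5}-O(1)\ge\frac{\log t}6
$$
for large $t$. This proves the theorem with $P=P_k$ and $V'=V_k$. ∎
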